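\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal{B}}

\title{Why Is Learning a True Probability the Same as Observing It?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine that acts under uncertainty needs forecasts that agree with the true probabilities of its environment. The main theorem of Kim (2024) says that a machine learns a true probability exactly when it directly observes that probability as the empirical frequency of a population. We write the two notions as precise conditions and prove their equivalence from one second-moment estimate. The proof uses no forecasting game, stopping time or martingale convergence theorem, and it assumes neither independence nor stationarity.
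\end{abstract}

\section{Introduction}

A forecasting machine has probabilities of its own, while its data are generated by the probabilities of the world. \citet{Kim24} asks when the machine can be said to have \emph{learned} the latter, where learning requires being correct most of the time and being self-assured of this. The answer, Theorem~4.36 of that paper, is that the machine learns a true probability if and only if it \emph{directly observes} it as the frequency of an available population.

This paper gives a short proof of that equivalence. Observation implies learning almost by definition, so the work lies in the converse. Kim reaches the converse through fifteen intermediate results. They include the calibration theorem of \citet{Dawid82}, proved by martingale convergence and Kronecker's lemma, an analysis of games between the machine and Nature, and a classification of Nature's behavior by stopping times. We know of no other proof.

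Our argument runs as follows. Consider the days on which the forecast and the true probability \emph{both} equal $\alpha$. On these days the forecast errors are orthogonal under both measures, so the frequency of the event tends to $\alpha$. We prove this in a few lines by the method of \citet{Rajchman32}. If the machine learns, these days include all but finitely many of the days on which it forecasts $\alpha$. The machine can collect the latter days, and they form the required population.

Kim's definitions are partly informal, so a checkable proof has to fix their meaning. Appendix~C traces our formal definitions to Kim's text and proofs, and Appendix~D treats other readings. We use none of Kim's results. This matters because one of them, Theorem~4.17, is false as stated (Counterexample~1), and the original proof depends on it.

\section{Notations and Basic Notions}

As in \citet{Kim24}, a machine is an ideal device without limits on time or memory. It \emph{effectively calculates} a number when there are explicit instructions by which it can obtain the number, possibly from infinitely many data. In particular, it may obtain the number as a limit of running averages.

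Let $(\Omega,\mathcal F)$ be a measurable space and let $\B_0\subseteq\B_1\subseteq\cdots\subseteq\mathcal F$ be sigma-fields, where $\B_t$ represents the facts up to day $t$. On day $t$ the machine forecasts an event $A_{t+1}\in\B_{t+1}$, such as rain on the next day. We write $Y_{t+1}$ for its indicator.

\begin{definition}
A \emph{selection} is a random set $S$ of days such that $\{t\in S\}\in\B_t$ for every $t$.
\end{definition}

Thus a selection admits or rejects day $t$ before the outcome $Y_{t+1}$ arrives.

\begin{definition}
The \emph{frequency} of a nonempty finite sequence of zeros and ones is its average. The frequency of an infinite sequence is the limit of the averages of its first $k$ terms, if this limit exists. For a set $S$ of days, $f(S)$ denotes the frequency of $(Y_{t+1})_{t\in S}$, listed in order of time.
\end{definition}

An equation that involves $f(S)$ includes the assertion that $f(S)$ exists.

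\section{Two Probabilities and Learning}

\subsection{The Machine's Forecast vs.\ Nature's Forecast}

Let $P$ and $\Pi$ be arbitrary probability measures on $\mathcal F$. The first is the \emph{true} probability and the second is the machine's \emph{subjective} probability. We write
\[
P_t=P(A_{t+1}\mid\B_t),\qquad \Pi_t=\Pi(A_{t+1}\mid\B_t).
\]
We fix $\B_t$-measurable versions defined on all of $\Omega$, so that an event such as $\{\Pi_t=P_t\}$ has a probability under each measure. Any versions will do.

Fix $\alpha\in[0,1]$. The \emph{test set} is the selection
\[
T=\{t:\Pi_t=\alpha\}.
\]
As in \citet[Section~4.1]{Kim24}, the machine can collect its test set: it can list the days on which it has announced $\alpha$ and record the outcomes. It is given no access to $P_t$.

\subsection{What Does Learning Require?}

Kim's Success Criterion asks for two things. Out of infinitely many opportunities the machine must be correct most of the time, and it must be self-assured of being so. In that paper ``most of the time'' comes to mean all but finitely often, and ``self-assured'' means with $\Pi$-probability one. We give this standard a name.

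\begin{definition}\label{def:secure}
An equation depending on $t$ holds \emph{securely} if, with $P$-probability one and with $\Pi$-probability one, it holds for all but finitely many $t\in T$.
\end{definition}

\begin{definition}\label{def:learn}
The machine \emph{learns} the true probability as $\alpha$ if $T$ is infinite with $P$-probability one, the machine effectively calculates $\alpha$, and the equation
\begin{equation}\label{eq:learn}
\Pi_t=P_t
\end{equation}
holds securely.
\end{definition}

No restriction is placed on the method by which the machine arrives at its forecasts.

\section{When Do Machines Learn a True Probability?}

\subsection{From Learning to Calibration}

Suppose that on each selected day the chance of rain, given the past, is 30\%. Then in the long run it rains after 30\% of these days, however they were selected and whatever happens on the other days. This classical fact is the only probabilistic tool we need. Appendix~A proves it from scratch, together with the two theorems below.

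\begin{lemma}\label{lem:freq}
Let $Q$ be a probability measure on $\mathcal F$, let $\beta\in[0,1]$, and let $S$ be a selection. Suppose that for every $t$ we have $Q(A_{t+1}\mid\B_t)=\beta$ almost surely on $\{t\in S\}$. Then $f(S)=\beta$, $Q$-almost surely on the event that $S$ is infinite.
\end{lemma}

The test set need not satisfy this hypothesis under $P$. The \emph{agreement set}
\[
R=\{t:\Pi_t=P_t=\alpha\}\subseteq T
\]
satisfies it under both $P$ and $\Pi$. Learning makes $T\setminus R$ finite, which gives the next theorem.

\begin{theorem}\label{thm:cal}
If the machine learns the true probability as $\alpha$, then under both $P$ and $\Pi$ we have $f(T)=\alpha$ almost surely on the event that $T$ is infinite.
\end{theorem}

\begin{remark}\label{rem:converse}
Calibration does not in turn imply that the forecasts are eventually correct. See Counterexample~1 in Appendix~D.
\end{remark}

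\subsection{Is Learning the Same as Direct Observation?}

The next two definitions correspond to Definitions~4.33 and~4.34 of \citet{Kim24}, whose notion of population comes from \citet{Mises57}.

\begin{definition}
A \emph{population} $S$ is a finite or infinite sequence of events. Its \emph{empirical distribution} $f(S)$ is the frequency of their indicators. It is \emph{available} if the machine has instructions for listing its members and reading their indicators. We identify a set $S$ of days with the population $(A_{t+1})_{t\in S}$.
\end{definition}

\begin{definition}\label{def:obs}
The machine \emph{directly observes} the true probability as $\alpha$ if $T$ is infinite with $P$-probability one, the machine effectively calculates the empirical distribution of some available population $S$, and the equation
\begin{equation}\label{eq:obs}
\Pi_t=f(S)=P_t
\end{equation}
holds securely.
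\end{definition}

\begin{theorem}\label{thm:main}
For every $\alpha\in[0,1]$, learning the true probability $P(A_{t+1}\mid\B_t)$ as $\alpha$ is equivalent to directly observing it as $\alpha$. When these hold, the machine's own test set serves as the population.
\end{theorem}

Observation from any available population, finite or infinite, therefore suffices for learning. Conversely, learning supplies a population whose members are chosen before their outcomes are known.

\begin{remark}\label{rem:readings}
Appendix~D extends the proof to other meanings of ``most of the time.''
\end{remark}

\begin{remark}\label{rem:assurance}
Self-assurance can be dropped from both sides of Theorem~\ref{thm:main}, but not from direct observation alone. See Counterexample~2 in Appendix~D.
\end{remark}

\section{Conclusion}

The equivalence of learning and direct observation comes down to three facts.
\begin{itemize}
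\item The agreement set, when infinite, almost surely has frequency $\alpha$ under both measures.
\item If the machine learns, its test set exceeds the agreement set by finitely many days. It is therefore an available population with the right frequency.
\item If the machine directly observes, then counting the population is a successful calculation.
\end{itemize}
When $P=\Pi$ is the law of a fair coin, Theorem~\ref{thm:main} contains the strong law of \citet{Borel09}. Some proof of a strong law is thus unavoidable. Beyond an elementary one, the theorem needs only the fact that finitely many days do not affect a limiting frequency.

\section*{Impact Statement}
This work simplifies a theoretical argument, and we foresee no direct societal effect.

\appendix

\section{Proofs of the Lemma and the Theorems}

\noindent\textbf{Proof of Lemma~\ref{lem:freq}.}
Expectations are taken under $Q$. For $k\ge1$, let $\xi^k_t$ be the indicator that $t$ is one of the first $k$ days of $S$. It is $\B_t$-measurable, and $\sum_t\xi^k_t\le k$. Put
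\[
Z_k=\sum_{t\ge0}\xi^k_t\,(Y_{t+1}-\beta).
\]
The summand with index $t$ is $\B_{t+1}$-measurable and has conditional mean zero given $\B_t$, so distinct summands are orthogonal. Their squares add up to at most $k$. Every partial sum therefore has second moment at most $k$, and Fatou's lemma gives $E[Z_k^2]\le k$. Hence
\[
E\sum_{m\ge1}\Big(\frac{Z_{m^2}}{m^2}\Big)^2\le\sum_{m\ge1}\frac1{m^2}<\infty .
\]
The series on the left is thus almost surely finite, so $Z_{m^2}/m^2\to0$ almost surely. Since $|Z_{k+1}-Z_k|\le1$, for $m^2\le k<(m+1)^2$ we have
\[
\frac{|Z_k|}{k}\le\frac{|Z_{m^2}|+2m}{m^2}.
\]
So $Z_k/k\to0$ almost surely. When $S$ is infinite, $\beta+Z_k/k$ is the average of $Y_{t+1}$ over its first $k$ days. \hfill Q.E.D.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:cal}.}
Let $Q$ be either $P$ or $\Pi$. The agreement set $R$ is a selection, and $Q(A_{t+1}\mid\B_t)=\alpha$ on $\{t\in R\}$. The following statements hold $Q$-almost surely on the event that $T$ is infinite. Because \eqref{eq:learn} holds securely, $T\setminus R$ is finite. So $R$ is infinite, and $f(R)=\alpha$ by Lemma~\ref{lem:freq}. Inserting finitely many terms into an infinite sequence does not change its frequency, so $f(T)=\alpha$. \hfill Q.E.D.

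\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
(\textit{i}) Suppose that the machine learns the true probability as $\alpha$, and take $S=T$. This population is available, and the machine calculates $f(T)$ by running averages. Where $T$ is infinite, Theorem~\ref{thm:cal} gives $f(T)=\alpha=\Pi_t$ for all $t\in T$, almost surely under both measures. There \eqref{eq:obs} holds on the same days of $T$ as \eqref{eq:learn}, hence on all but finitely many. Where $T$ is finite, the requirement is vacuous. Thus \eqref{eq:obs} holds securely.

(\textit{ii}) Suppose that the machine directly observes the true probability as $\alpha$ from $S$. With $P$-probability one, $T$ is infinite and \eqref{eq:obs} holds for some $t\in T$. So the number $f(S)$ that the machine calculates is $\alpha$. Since \eqref{eq:obs} implies \eqref{eq:learn} day by day, \eqref{eq:learn} holds securely. \hfill Q.E.D.

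\section{Some Earlier Work}

The equivalence, the Success Criterion, and the idea of selecting the days on which the forecast $\alpha$ is correct are due to \citet{Kim24}. The $P$-part of Theorem~\ref{thm:cal} corresponds to Kim's Theorem~4.6, which is deduced there from Dawid's theorem. What we add is that this selection, used under both measures and compared with $T$, already yields the whole equivalence, and that an elementary estimate suffices to handle it.

Lemma~\ref{lem:freq} is not new. It is the constant-forecast case of the theorem of \citet{Dawid82}, and for independent trials it goes back to \citet{Doob36}. Passing to the squares is the method of \citet{Rajchman32}; see \citet[Theorem~5.1.2]{Chung01}. Second-moment bounds on forecast errors are also standard in the calibration literature, for example in \citet{Hart22}.

\citet{KK24} quote the equivalence and apply it to case studies. \citet{KK26} define learning differently, by derivability in a formal system, and characterize that notion. We treat only the notion of \citet{Kim24}.

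\section{Justifications for the Definitions}

In this appendix, items attributed to Kim carry the numbering of \citet{Kim24}.

\medskip
\noindent\textbf{The setting.}
Kim's Assumptions~4.2 and~4.3 say that $\B_t$ consists of true facts, which need not be known. We allow any filtration. Kim's Assumption~4.4 serves to provide infinitely many opportunities to learn, and Kim's test sets are infinite throughout. We record this by the same clause on $T$ in both of our definitions.

\medskip
\noindent\textbf{Definition~\ref{def:learn}.}
This combines Kim's Definition~2.2, Success Criterion~(1) and necessary condition~(2). The meaning of ``self-assured'' is that of Kim's Section~4.1. The meaning of ``most of the time'' is anticipated in Kim's Section~2 and fixed in the proof of Kim's Corollary~4.37.

Kim first presents the Success Criterion only as necessary for learning, and later deduces its sufficiency from the main theorem. A reader who prefers to leave ``success'' informal can follow the same order. Part~(\textit{i}) of our proof uses only the necessity of the criterion. Part~(\textit{ii}) exhibits a calculation, namely counting, that returns the true value, and this is the ground on which Kim infers learning from Definition~2.2. The resulting cycle
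\[
\text{learning}\ \Rightarrow\ \text{Success Criterion}\ \Rightarrow\ \text{direct observation}\ \Rightarrow\ \text{learning}
\]
then yields Kim's Corollary~4.37 as well, without presupposing it.

\medskip
\noindent\textbf{Definition~\ref{def:obs}.}
Equation~\eqref{eq:obs} is the identity by which Kim explains Definition~4.34. Two things have to be specified: the measures under which it holds, and the days on which it holds.

When deducing learning from observation, Kim takes the frequency to be the true probability \emph{by definition}, so that the machine cannot fail. Such an identity holds under $\Pi$ as well as $P$. This also agrees with the principle in Kim's Section~3.1, after \citet{Lewis80}, that what an agent assumes about true probabilities binds its subjective ones. When deducing observation from learning, Kim establishes the limiting frequency only with $P$-probability one. By using both measures we therefore assume no more than Kim in the first direction and conclude more in the second.

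As for the days, Kim's Definition~4.34 is phrased at a day $t^*$, which may tend to infinity. Kim's proof of Theorem~4.35 verifies it with an infinite population and for all days on the path after some $t^*$. We follow that proof. If observation is assumed on one day only, \eqref{eq:obs} still gives a correct forecast on that day. It cannot give the Success Criterion, because the later values of $P_t$ are unconstrained. Infinite populations must be allowed, since a finite population has a rational frequency and a learned $\alpha$ may be irrational.

\section{Further Remarks}

In both counterexamples below, $\Omega$ is the space of binary sequences $(Y_1,Y_2,\dots)$, $\B_t$ is generated by $Y_1,\dots,Y_t$, $\Pi$ is the fair-coin measure, and $\alpha=\frac12$. Thus $T$ contains every day.

\medskip
\noindent\textbf{Remark~\ref{rem:converse}.}
Kim's Theorem~4.17 asserts that if $f(T)=\alpha$ with $P$-probability one, then almost surely $P_t\ne\alpha$ for only finitely many $t\in T$. This fails for a familiar reason: errors can cancel on average. On the weakness of calibration as a test of forecasts, see \citet{Seidenfeld85} and \citet{FV98}.

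\medskip
\noindent\textbf{Counterexample 1.}
Under $P$, let the outcomes be independent, with $P_t$ cycling through $\frac14,\frac12,\frac34$. By Lemma~\ref{lem:freq}, the three residue classes of days modulo $3$ almost surely have these three frequencies. So $f(T)=\frac12$ with $P$-probability one, although $P_t\neq\frac12$ on two days out of every three.

Hence calibration cannot upgrade ``correct infinitely often'' to ``correct all but finitely often.'' The meaning of ``most of the time'' has to be part of the definition.

\medskip
\noindent\textbf{Remark~\ref{rem:readings}.}
In Definition~\ref{def:secure}, replace ``all but finitely many $t\in T$'' by another notion of ``most $t\in T$,'' required on the event that $T$ is infinite. Assume only that the notion is preserved when the set of good days is enlarged, and that it forces this set to be infinite. Examples are ``all days after a fixed $t^*$,'' ``a set of days of relative density one,'' and ``infinitely many days.'' The last is the provisional meaning in Kim's proof of Theorem~4.6.

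Part~(\textit{ii}) of the proof of Theorem~\ref{thm:main} is unchanged. So is part~(\textit{i}) if the notion forces $T\setminus R$ to be finite, as the first example does. Otherwise take $S=R$. Almost surely under both measures, where $T$ is infinite so is $R$, and then $f(R)=\alpha$ by Lemma~\ref{lem:freq}. Consequently \eqref{eq:learn} and \eqref{eq:obs} again hold on the same days of $T$. The equivalence thus holds for every such notion, provided that $R$ is counted as available. Kim grants the machine this selection in Section~4.1 and in the proof of Theorem~4.6. Theorem~\ref{thm:main} itself does not need the proviso.

\medskip
\noindent\textbf{Remark~\ref{rem:assurance}.}
The proofs treat $P$ and $\Pi$ separately, so Theorem~\ref{thm:main} remains true if $\Pi$-probability one is deleted from Definition~\ref{def:secure}. The theorem becomes false if this requirement is kept for learning and deleted for direct observation.

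\medskip
\noindent\textbf{Counterexample 2.}
Write $\bar Y_t=(Y_1+\dots+Y_t)/t$. By Lemma~\ref{lem:freq}, $\bar Y_t\to\frac12$ with $\Pi$-probability one. We can therefore choose $n\ge1$ so that
\[
\tau=\inf\{t\ge n:\bar Y_t>\tfrac23\}
\]
satisfies $\Pi(\tau=\infty)>0$. Define $P$ by $P_t=\frac34$ for $t<\tau$ and $P_t=\frac12$ for $t\ge\tau$. Applied to the selection $\{t:t<\tau\}$, Lemma~\ref{lem:freq} gives $\bar Y_t\to\frac34$, $P$-almost surely on $\{\tau=\infty\}$. That limit is incompatible with $\tau=\infty$, so $P(\tau<\infty)=1$. Applied to $\{t:t\ge\tau\}$, the lemma then gives $f(T)=\frac12$ with $P$-probability one.

Thus, with $P$-probability one, \eqref{eq:obs} holds for $S=T$ on all but finitely many days. Yet the machine assigns positive probability to $\{\tau=\infty\}$, where every one of its forecasts is wrong. It is not self-assured, and so it does not learn.

\end{document}
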